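\documentclass[manuscript,nonacm]{acmart}
\setcopyright{none}
\usepackage{xspace}

\newcommand{\cocon}{\textsc{Cocon}\xspace}
\newcommand{\Coc}{\textup{\textsc{Cocon}}^{+}}
\newcommand{\cb}[1]{\lceil #1\rceil}
\newcommand{\ev}[1]{[\![#1]\!]}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Un}{\kw{U}}
\newcommand{\El}{\kw{El}}
\newcommand{\code}{\kw{code}}
\newcommand{\sm}[1]{\ \kw{small}_{#1}}
\newcommand{\Sem}{\kw{Sem}}
\newcommand{\nf}{\kw{nf}}
\newcommand{\lev}{\kw{lev}}
\newcommand{\tm}{\kw{tm}}
\newcommand{\wk}{\kw{wk}}
\newcommand{\rec}{\kw{rec}}
\newcommand{\refl}{{\uparrow}}
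\newcommand{\reif}{{\downarrow}}

\begin{document}

\title[Normalization for Impredicative Cocon]{Normalization for Impredicative Cocon with Computed LF Contexts, Types and Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cocon is a predicative dependent type theory whose programs analyze and return LF objects. Pientka et al.\ proved weak head normalization for it over the signature of the untyped $\lambda$-calculus. We prove full normalization for a much larger theory. It admits any finite LF signature. Its programs may also return LF contexts, LF types and LF substitutions, and may recurse over contexts, types and objects with large elimination. Its lowest universe is impredicative and contains all contextual types. We show that every well-typed term is definitionally equal to a unique normal form, that equality and type checking of annotated terms are decidable, that closed programs of contextual type denote pure LF expressions, and that the theory is consistent. The proof adjoins neutral computations to the LF signature as fresh constants. It applies with LF replaced by any finite generalized algebraic theory that has no sort equations, has decidable equality and satisfies strengthening, provided the recursors pass conditions stated in that theory alone. The argument is reduction-free and takes place in set theory with Grothendieck universes.
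\end{abstract}

\maketitle

\section{Introduction}

The logical framework LF \cite{HHP} represents the binders of an object language by its own functions, a technique known as higher-order abstract syntax (HOAS). For the untyped $\lambda$-calculus one declares the signature
\[
\Sigma_\lambda \;=\; \tm:\kw{type},\quad \mathtt{lam}:(\tm\to\tm)\to\tm,\quad \mathtt{app}:\tm\to\tm\to\tm,
\]
and LF supplies renaming and substitution. The type theory \cocon of Pientka et al.\ \cite{Cocon,CoconLICS} adds the means to compute with such encodings. An LF object of type $A$ in an LF context $\Psi$ is a value of the contextual type $\cb{\Psi\vdash A}$. Programs recurse over these values, and their results can be spliced back into LF objects. The main theorem about \cocon says that a well-typed computation reduces to a weak head normal form that is definitionally equal to it. Consistency is a corollary.

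\subsection{Computing More Than LF Objects}

That theorem has three restrictions. It is proved for $\Sigma_\lambda$. The universes are predicative. And a computation may return an LF object, but not an LF context, an LF type or an LF substitution.

The last restriction excludes simple programs. The following two functions discharge all assumptions of an LF context. We write $\Psi.A$ for the extension of $\Psi$ by a declaration of type $A$.
\[
\begin{array}{l@{\qquad}l}
\multicolumn{2}{l}{\kw{close}:(\Psi:\kw{ctx})\Rightarrow\cb{\Psi\vdash\kw{type}}\Rightarrow\cb{\cdot\vdash\kw{type}}}\\
\kw{close}\ (\cdot)\ B = B & \kw{close}\ (\Psi.A)\ B=\kw{close}\ \Psi\ (\Pi A\,B)\\[0.5em]
\multicolumn{2}{l}{\kw{abs}:(\Psi:\kw{ctx})\Rightarrow(B:\cb{\Psi\vdash\kw{type}})\Rightarrow\cb{\Psi\vdash B}\Rightarrow\cb{\cdot\vdash\kw{close}\ \Psi\ B}}\\
\kw{abs}\ (\cdot)\ B\ M=M & \kw{abs}\ (\Psi.A)\ B\ M=\kw{abs}\ \Psi\ (\Pi A\,B)\ (\lambda M)
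\end{array}
\]
Whether the result of $\kw{abs}$ is an LF function, and so whether the $\eta$-law applies to it, depends on running $\kw{close}$. Similarly, the length of a computed context depends on running a program. A model can therefore no longer read the shape of an LF type or context off its syntax. Impredicativity, which one wants for reducibility arguments about polymorphic object languages, removes a second support of the known proof: semantic types can no longer be generated by induction.

\subsection{Neutral Computations as LF Constants}

We remove all three restrictions. The idea is that a neutral computation of type $\cb{\Psi\vdash A}$ behaves like a fresh LF constant of type $\Pi\Psi.A$. Neutral types, contexts and substitutions behave like fresh constants too. We adjoin all these constants to the signature, in stages, and interpret contextual types by \emph{pure} LF over the enlarged signature. The standard metatheory of LF then applies unchanged.

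The argument uses little about LF. We therefore define a type theory $\Coc(\II,\RR)$ over an arbitrary \emph{index language} $\II$ and a set $\RR$ of recursors given by patterns. Its universes are cumulative, and the lowest one is impredicative and contains the sorts of $\II$. The hypotheses below are defined in Sec.~\ref{sec:theory}, and none of them mentions computations. Briefly, \emph{strengthening} says that unused variables create no equations. A recursor is \emph{admissible} if its patterns match in at most one way, matching ignores unused variables, and its calls terminate. It is \emph{covering} if every closed argument is matched.

\begin{theorem}\label{thm:main}
Let $\II$ be a finite generalized algebraic theory without sort equations that satisfies strengthening, and let $\RR$ be a finite set of admissible recursors. Then $\Coc(\II,\RR)$ has the following properties.
\begin{enumerate}
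\item Every type and every term is definitionally equal to exactly one normal form, where the parts of a normal form that belong to $\II$ are taken modulo the equality of $\II$. Function types are injective, and no new equations hold between terms of $\II$.
\item Suppose that matching is decidable. Then definitional equality is decidable if and only if equality in $\II$ is. In that case normal forms are computable and type checking of annotated terms is decidable.
\item Suppose that the recursors are covering. Then every closed term whose type is a sort of $\II$ equals a closed term of $\II$, and the theory is consistent.
\end{enumerate}
All these hypotheses hold, and equality in $\II$ is decidable, for contextual LF over any finite signature with first-class contexts, types, substitutions and objects, together with its structural recursor. Over $\Sigma_\lambda$ they also hold for the two recursors of \cocon.
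\end{theorem}

We present the theory algebraically, with typed equality and fully annotated terms. Normalization means that each equality class contains one normal form. We do not prove termination of a rewriting relation, and we do not treat the reconstruction of omitted annotations. Our metatheory is ZFC with an increasing sequence of $\omega+1$ Grothendieck universes containing $\mathbb N$.

\subsection{Outline of the Technical Development}

Sec.~\ref{sec:theory} defines the theory. Sec.~\ref{sec:elem} verifies the hypotheses for contextual LF, by showing that its free models are pure LF over extended signatures. Sec.~\ref{sec:nf} constructs the normal forms together with the adjoined constants. Sec.~\ref{sec:logrel} defines a proof-relevant Kripke logical relation in the style of Coquand \cite{Coquand}, placed inside a realizability model to account for impredicativity. Sec.~\ref{sec:validity} proves the fundamental theorem and derives Theorem~\ref{thm:main}.

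\paragraph{Summary of Contributions}
\begin{itemize}
\item We extend \cocon to arbitrary finite signatures, to computed LF contexts, types and substitutions, and to an impredicative universe with large elimination. For the annotated presentation of this extension we prove unique normal forms, decidability, canonicity and consistency.
\item We show that these properties follow from conditions on the index language and the patterns alone, even though computations may occur inside indices.
\end{itemize}

\section{$\Coc$: Computing with All of LF}\label{sec:theory}

\subsection{Index Languages}

A generalized algebraic theory \cite{Cartmell} declares dependent sorts, operations and equations. We only use theories without equations between sorts. The derivable closed expressions of such a theory, modulo derivable equality, form its initial model.

An \emph{index language} $\II$ is a finite theory of this kind. We call its contexts \emph{telescopes} and its terms \emph{pure}. The pure terms over a telescope $D$, modulo equality, form the free model $\FF(D)$ on $D$. An element of a model always comes with its sort $S(\vec a)$. For a model $\MM$ and a telescope $\Xi$, we write $\MM^\Xi$ for the set of well-sorted tuples in $\MM$ that instantiate $\Xi$.

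\begin{definition}
An \emph{embedding} $e:D\to D'$ is a well-sorted substitution that sends the variables of $D$ to pairwise distinct variables of $D'$. The language $\II$ satisfies \emph{strengthening} if the induced homomorphism $e:\FF(D)\to\FF(D')$ is always injective. Equality in $\II$ is \emph{decidable} if one algorithm decides, given $D$ and two pure terms of the same sort over $D$, whether they are equal.
\end{definition}

\subsection{Contextual LF as an Index Language}\label{sec:lfindex}

Fix a finite LF signature $\Sigma$ and finitely many \emph{schemas}. A schema is a finite list of LF types $\Theta_j\vdash A_j:\kw{type}$ over $\Sigma$. The index language $\II_\Sigma$ has four main sorts:
\[
\kw{ctx},\qquad \cb{\Psi\vdash\kw{type}},\qquad \cb{\Psi\vdash A},\qquad \cb{\Psi\vdash\Phi}.
\]
They classify LF contexts, types, objects, and substitutions for the variables of $\Phi$ by objects over $\Psi$. Their operations and equations are those of a category with families (cwf) with $\Pi$-types satisfying $\beta$ and $\eta$ \cite{Dybjer,Hofmann97}. We write $\cdot$ and $\Psi.A$ for contexts, $A[\sigma]$ and $M[\sigma]$ for instantiation, $\wk:\cb{\Psi.A\vdash\Psi}$ for weakening, and $\kw q$ for the last variable. A family $\kw a:\Pi\Theta.\kw{type}$ of $\Sigma$ is a constant of sort $\cb{\Theta\vdash\kw{type}}$. An object constant $\kw c:A$ of $\Sigma$ is a constant of sort $\cb{\cdot\vdash A}$, which we weaken silently.

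There are also auxiliary sorts: $\cb{\Psi\vdash_\# A}$ for variables, $\cb{\Psi\vdash_@ A}$ for \emph{spines} (a head applied to arguments), and one sort $\mathcal S$ for each schema. Each has constructors and a coercion $(-)^\circ$ into $\cb{\Psi\vdash A}$ or $\kw{ctx}$. Fig.~\ref{fig:aux} lists all their equations. For $\Sigma_\lambda$, the schema $\kw{tm\_ctx}$ has the single entry $\cdot\vdash\tm$, and we omit the empty substitution in $\kw{ext}$.

\begin{figure}[htb]
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Constructor} & \text{Arguments} & \text{Its coercion}\\\hline
\kw{top}:\cb{\Psi.A\vdash_\# A[\wk]} & & \kw q\\
\kw{pop}\ p:\cb{\Psi.B\vdash_\# A[\wk]} & p:\cb{\Psi\vdash_\# A} & p^\circ[\wk]\\[0.3em]
\kw{var}\ p:\cb{\Psi\vdash_@ A} & p:\cb{\Psi\vdash_\# A} & p^\circ\\
\kw{con}_{\kw c}:\cb{\Psi\vdash_@ A} & (\kw c:A\text{ in }\Sigma) & \kw c\\
r\mathbin{@}N:\cb{\Psi\vdash_@ B[\kw{id},N]} & r:\cb{\Psi\vdash_@\Pi A\,B},\ N:\cb{\Psi\vdash A} & r^\circ\,N\\[0.3em]
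\kw{nil}:\mathcal S & & \cdot\\
\kw{ext}_j\ \psi\ \sigma:\mathcal S & \psi:\mathcal S,\ \sigma:\cb{\psi^\circ\vdash\Theta_j} & \psi^\circ.A_j[\sigma]
\end{array}
\]
\caption{Variables, Spines and Schemas}\label{fig:aux}
\end{figure}

\subsection{Recursors}

A \emph{recursor} over $\II$ has finitely many argument telescopes $\Xi_\mu$, one for each of the mutually defined functions, and finitely many clauses. We write $\MM^\Xi$ for the disjoint union of the sets $\MM^{\Xi_\mu}$. Clause $j$ consists of a telescope $\Delta_j$ of pattern variables, a \emph{pattern} $\pi_j$, and \emph{calls} $\rho_{j,1},\dots,\rho_{j,l_j}$. The pattern and each call is a pure instance, over $\Delta_j$, of one of the $\Xi_\mu$. Each thus defines a map $\MM^{\Delta_j}\to\MM^\Xi$ in every model $\MM$.

If $\xi=\pi_j\delta$, we say that $\xi$ is \emph{matched} and that it \emph{calls} each $\rho_{j,l}\delta$. An argument that is not matched is \emph{stuck}.

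\begin{definition}\label{def:adm}
A recursor is \emph{admissible} if the following hold for all telescopes $D$.
\begin{enumerate}
\item[(R1)] For each $\xi\in\FF(D)^\Xi$ there is at most one pair $(j,\delta)$ with $\xi=\pi_j\delta$.
\item[(R2)] If $\xi\in\FF(D)^\Xi$ is stuck and $e:D\to D'$ is an embedding, then $e\xi$ is stuck.
\item[(R3)] There is no infinite chain of calls in $\FF(D)^\Xi$.
\end{enumerate}
\emph{Matching is decidable} if one can decide from $D$ and $\xi$ whether $\xi$ is stuck. The recursor is \emph{covering} if no element of $\FF(\cdot)^\Xi$ is stuck.
\end{definition}

Fig.~\ref{fig:rec} shows the recursors of interest. The pattern variables are the displayed letters, together with the contexts and types that index them. The structural recursor exists for every $\Sigma$ and applies in all LF contexts, including those that declare variables of higher type. The other two are the recursors of \cocon \cite{Cocon}, over $\Sigma_\lambda$.

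\begin{figure}[htb]
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Argument} & \text{Pattern} & \text{Calls}\\\hline
\multicolumn{3}{l}{\textit{The structural recursor (five mutually defined functions)}}\\
\Psi:\kw{ctx} & \cdot & \\
 & \Psi.A & \Psi;\ A\\
\Psi,\ A:\cb{\Psi\vdash\kw{type}} & \Pi A\,B & A;\ B\\
 & \kw a\,M_1\dots M_k\quad(\kw a\in\Sigma) & M_1;\dots;M_k\\
\Psi,A,\ M:\cb{\Psi\vdash A} & \lambda M\text{ at type }\Pi A\,B & M\\
 & r^\circ\text{ at type }\kw a\,\vec M\quad(\kw a\in\Sigma) & r\\
\Psi,A,\ r:\cb{\Psi\vdash_@ A} & \kw{var}\ p & p\\
 & \kw{con}_{\kw c}\quad(\kw c\in\Sigma) & \\
 & r\mathbin{@}N & r;\ N\\
\Psi,A,\ p:\cb{\Psi\vdash_\# A} & \kw{top} & \\
 & \kw{pop}\ p & p\\\hline
\multicolumn{3}{l}{\textit{The recursor over terms}}\\
\psi:\kw{tm\_ctx},\ y:\cb{\psi^\circ\vdash\tm} & (\psi,\ p^\circ) & \\
 & (\psi,\ \mathtt{app}\ M\ N) & (\psi,M);\ (\psi,N)\\
 & (\psi,\ \mathtt{lam}\ (\lambda M)) & (\kw{ext}\ \psi,M)\\\hline
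\multicolumn{3}{l}{\textit{The recursor over variables}}\\
\psi:\kw{tm\_ctx},\ y:\cb{\psi^\circ\vdash_\#\tm} & (\kw{ext}\ \psi,\ \kw{top}) & \\
 & (\kw{ext}\ \psi,\ \kw{pop}\ p) & (\psi,p)
\end{array}
\]
\caption{Recursors over Contextual LF}\label{fig:rec}
\end{figure}

\subsection{Computation Typing and Definitional Equality}

The theory $\Coc(\II,\RR)$ has contexts $\Gamma$, substitutions, types $\Gamma\vdash\tau$ and terms $\Gamma\vdash t:\tau$, with the rules of a cwf. It has dependent function types $(y:\tau_1)\Rightarrow\tau_2$ with $\beta$ and $\eta$. Fig.~\ref{fig:rules} gives the remaining rules. All judgments and operations are stable under substitution.

\begin{figure}[htb]
\[
\begin{array}{c}
\multicolumn{1}{l}{\text{Universes }(i\in\mathbb N)}\\[0.4em]
\dfrac{}{\Gamma\vdash\Un_i\sm{i+1}}\qquad
\dfrac{\Gamma\vdash t:\Un_i}{\Gamma\vdash\El_i\,t\sm i}\qquad
\dfrac{\Gamma\vdash\tau\sm i}{\Gamma\vdash\code_i\,\tau:\Un_i}\qquad
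\dfrac{\Gamma\vdash\tau\sm i}{\Gamma\vdash\tau\sm{i+1}}\\[1.2em]
\El_i(\code_i\,\tau)\equiv\tau\qquad\qquad\code_i(\El_i\,t)\equiv t\\[0.8em]
\dfrac{\Gamma\vdash\tau_1\sm i\quad\Gamma,y{:}\tau_1\vdash\tau_2\sm i}{\Gamma\vdash(y:\tau_1)\Rightarrow\tau_2\sm i}\qquad
\dfrac{\Gamma\vdash\tau_1\quad\Gamma,y{:}\tau_1\vdash\tau_2\sm 0}{\Gamma\vdash(y:\tau_1)\Rightarrow\tau_2\sm 0}\\[1.4em]
\multicolumn{1}{l}{\text{Data, for each sort }\Delta\vdash S\text{, operation }\Delta\vdash f:T\text{ and axiom }\Delta\vdash a=b:T\text{ of }\II}\\[0.5em]
\dfrac{\Gamma\vdash\vec t:\Delta}{\Gamma\vdash S(\vec t\,)\sm 0}\qquad
\dfrac{\Gamma\vdash\vec t:\Delta}{\Gamma\vdash f(\vec t\,):T[\vec t\,]}\qquad
\dfrac{\Gamma\vdash\vec t:\Delta}{\Gamma\vdash a[\vec t\,]\equiv b[\vec t\,]:T[\vec t\,]}\\[1.4em]
\multicolumn{1}{l}{\text{Recursion, for each recursor in }\RR}\\[0.4em]
\BB_j\;=\;(\delta:\Delta_j)\Rightarrow\tau[\rho_{j,1}\delta]\Rightarrow\dots\Rightarrow\tau[\rho_{j,l_j}\delta]\Rightarrow\tau[\pi_j\delta]\\[0.7em]
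\dfrac{\Gamma,\Xi_\mu\vdash\tau_\mu\ \ (\text{all }\mu)\qquad\Gamma\vdash b_j:\BB_j\ \ (\text{all }j)\qquad\Gamma\vdash\xi:\Xi_{\mu_0}}{\Gamma\vdash\rec^\tau\,\vec b\ \xi:\tau[\xi]}\\[1.3em]
\rec^\tau\,\vec b\ (\pi_j\delta)\;\equiv\;b_j\ \delta\ (\rec^\tau\,\vec b\ (\rho_{j,1}\delta))\cdots(\rec^\tau\,\vec b\ (\rho_{j,l_j}\delta))\qquad\text{for }\Gamma\vdash\delta:\Delta_j
\end{array}
\]
\caption{Typing and Equality for Computations. A rule that concludes $\tau\sm i$ also makes $\tau$ a type. We write $\tau[\xi]$ for the instance at $\xi$ of the motive $\tau_\mu$ that belongs to $\xi$.}\label{fig:rules}
\end{figure}

We describe universes by a smallness judgment, following Sterbac and Sterling \cite{SS}. Smallness is a sort with at most one element, so $\Coc(\II,\RR)$ is itself a generalized algebraic theory. An \emph{annotated} expression is an expression of this theory with all arguments written out. We call the types $S(\vec t\,)$ \emph{data types}. They lie in the impredicative universe $\Un_0$, while motives may be arbitrary types.

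\begin{example}
The constructs of \cocon are read as follows. The judgment $\Gamma;\Psi\vdash M:A$ becomes $\Gamma\vdash M:\cb{\Psi\vdash A}$, and likewise for the other LF judgments. Boxing is the identity. The unboxing $\lfloor t\rfloor_\sigma$ is $t[\sigma]$, or $t^\circ[\sigma]$ if $t$ has a variable type. A context variable $\psi:\kw{tm\_ctx}$ stands for the LF context $\psi^\circ$. The $\beta$- and $\eta$-laws for boxes become substitution laws of a cwf.
\end{example}

\begin{example}
The functions $\kw{close}$ and $\kw{abs}$ of the introduction are instances of the structural recursor, with a constant inhabited motive for the four unused components. So is the function $\kw{erase}:\kw{ctx}\Rightarrow\kw{ctx}$ with $\kw{erase}\,(\cdot)=\cdot$ and $\kw{erase}\,(\Psi.A)=(\kw{erase}\,\Psi).\tm$. Computed contexts cause no scoping problem because LF variables are nameless. For instance, $\kw q$ has type $\cb{\kw{erase}\,(\Psi.A)\vdash\tm}$ by conversion.
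\end{example}

\section{Elementary Properties of Index Languages}\label{sec:elem}

\subsection{Elementary Properties of Contextual LF}

We use two standard facts about pure LF with $\beta\eta$-equality over a finite signature.
\begin{enumerate}
\item[(LF1)] Equality is decidable and $\Pi$ is injective. Every object and type has a computable \emph{canonical form}, which is $\beta$-normal, $\eta$-long and free of type labels. Two objects of the same type, or two types, are equal exactly when their canonical forms coincide \cite{HP}.
\item[(LF2)] The syntax modulo equality is a cwf with $\Pi$-types. An interpretation of the constants in any such cwf extends uniquely to a strict morphism from the syntax \cite{Streicher,Hofmann97}.
\end{enumerate}

By recursion on a telescope $D$ of $\II_\Sigma$ we define an LF signature $\Sigma_D\supseteq\Sigma$, a model $\LL(D)$ of $\II_\Sigma$, and a homomorphism $\iota:\FF(D)\to\LL(D)$.

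Some of the new type constants of $\Sigma_D$ are called \emph{roots}. A type is \emph{proper} if it is built by $\Pi$ from atomic types whose heads are not roots. The contexts of $\LL(D)$ are the LF contexts over $\Sigma_D$ whose types are all proper, except that the first one may be a root. Its types are the proper types. Its objects and substitutions are all those of LF at these contexts and types. Everything is taken modulo LF equality. The auxiliary sorts consist of the formal trees built from the constructors of Fig.~\ref{fig:aux} and from the variables of $D$ of auxiliary sort. Their coercions are defined by recursion.

For the empty telescope, $\Sigma_D=\Sigma$. A further variable $x$ contributes the constants in the table below. There $\Psi$, $\Phi$ and $A$ stand for their images under $\iota$, and $\hat\Psi$ lists the variables of $\Psi$. The last column gives $\iota x$. If $x$ has an auxiliary sort, then $\iota x$ is the leaf $x$ and the last column gives its coercion.
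\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Sort of }x & \text{New constants} & \text{Value}\\\hline
\kw{ctx},\ \mathcal S & \text{a root }\kw o_x:\kw{type} & z{:}\kw o_x\\
\cb{\Psi\vdash\kw{type}} & \kw a_x:\Pi\Psi.\kw{type} & \kw a_x\hat\Psi\\
\cb{\Psi\vdash A},\ \cb{\Psi\vdash_\# A},\ \cb{\Psi\vdash_@ A} & \kw c_x:\Pi\Psi.A & \kw c_x\hat\Psi\\
\cb{\Psi\vdash\Phi},\ \ \Phi=y_1{:}B_1,\dots,y_m{:}B_m & \kw c_{x,l}:\Pi\Psi.\,[\kw c_{x,l'}\hat\Psi/y_{l'}]_{l'<l}\,B_l & \kw c_{x,1}\hat\Psi,\dots,\kw c_{x,m}\hat\Psi
\end{array}
\]
An unknown context is thus represented by one declaration of an opaque type. As $\FF(D)$ is free, these values determine $\iota$.

\begin{lemma}[Free Models]\label{lem:free}
The homomorphism $\iota:\FF(D)\to\LL(D)$ is an isomorphism.
\end{lemma}

\begin{proof}
\emph{Injectivity.} We construct a retraction $\kappa$. Let $\MM$ be the cwf underlying $\FF(D)$. To interpret roots we need a larger cwf $\MM^+$ in which the contexts of $\MM$ are also types.

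The contexts of $\MM^+$ are the presheaves on the category of contexts of $\MM$. We identify that category with a full subcategory by the Yoneda embedding. The types over $P$ form a disjoint union of two classes: the dependent presheaves on $P$, and the \emph{native} types, which are the natural maps $A$ from $P$ to the presheaf of types of $\MM$. A native type $A$ has an underlying dependent presheaf, which sends $u\in P(\Psi)$ to the set of objects of type $Au$ over $\Psi$. The terms of a type are the sections of its dependent presheaf.

A context extension may be any object with the required universal property. For a native type $A$ over a context $\Psi$ of $\MM$ we choose $\Psi.A$. For the non-native closed type given by the presheaf $\Psi$ we choose $\Psi$. Otherwise we choose the total presheaf.

The product of native types $A$ and $B$ is the native type $u\mapsto\Pi\,(Au)\,(B(u[\wk],\kw q))$. Its objects at $u$ correspond naturally to objects of type $B(u[\wk],\kw q)$ over $\Psi.Au$. By the Yoneda lemma these are the elements of the presheaf product at $u$, which gives abstraction and application with $\beta$ and $\eta$. All other products are presheaf products. Substitution keeps each type in its class and commutes with both constructions. So $\MM^+$ is a cwf with $\Pi$-types. Over contexts of $\MM$, its native types, their terms and its substitutions are exactly those of $\MM$, with the same operations.

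We now interpret $\Sigma_D$ in $\MM^+$, proceeding along $D$. Constants of $\Sigma$ denote themselves. The root $\kw o_x$ denotes the non-native closed type given by the context $x$ or $x^\circ$. The family $\kw a_x$ denotes $x$. The constant $\kw c_x$ denotes the curried form of $x$ or $x^\circ$, and $\kw c_{x,l}$ denotes that of the $l$-th component of $x$. Let $\kappa$ be the morphism given by (LF2). It sends proper types to native types, and hence the contexts of $\LL(D)$ to contexts of $\MM$. We extend it to trees by recursion. By construction $\kappa\iota$ fixes each variable treated so far, and hence all elements generated by these variables. In particular it fixes the sort of the next variable, so the next interpretation is well typed. In the end we have a homomorphism $\kappa:\LL(D)\to\FF(D)$ with $\kappa\iota=\kw{id}$.

\emph{Surjectivity.} Call an element \emph{definable} if it lies in the image of $\iota$, that is, if $\iota\kappa$ fixes it. Definable elements are closed under all operations. If $\Psi.A$ or $\Pi A\,B$ is definable, so are its components, because both formers are injective in LF.

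Let $M$ be a canonical LF object over a definable context. We prove two claims by induction on $M$.
\begin{enumerate}
\item If the type of $M$ is definable, then $M$ is definable.
\item If the type of $M$ is a root $\kw o_x$, then the substitution $(M)$ into $z{:}\kw o_x$ is definable.
\end{enumerate}
A substitution between definable contexts is definable once its components satisfy these claims: pair them up from left to right.

For an abstraction we apply the induction hypothesis to the body. Otherwise $M=h\,\vec M$. If $h$ is the variable of root type, then $(M)$ is a composite of weakenings. If $h$ is another variable or a constant of $\Sigma$, then $h$ and its type are definable. If $h$ is $\kw c_x$ or $\kw c_{x,l}$, then its first arguments form a substitution $\sigma$ into the context over which $x$ is declared, and $\sigma$ is definable by induction. The application of $h$ to these arguments is $x[\sigma]$, or $x^\circ[\sigma]$, or a projection of $x\circ\sigma$, so it is definable. In all cases the type of each remaining argument is the domain of a definable product. The induction hypothesis therefore applies to these arguments in turn.

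An atomic proper type has the form $\kw a[\sigma]$ or $x[\sigma]$. Definability of all types, then of all contexts, and then of all trees follows by structural induction.
\end{proof}

\begin{corollary}\label{cor:lf}
The language $\II_\Sigma$ has decidable equality and satisfies strengthening.
\end{corollary}

\begin{proof}
The map $\iota$ is computed by recursion on pure terms, and equality in $\LL(D)$ is decidable by (LF1). Under $\iota$, an embedding acts by an injective renaming of the new constants and of the leaves, since the two homomorphisms agree on variables. Such a renaming sends distinct canonical forms to distinct canonical forms.
\end{proof}

From now on we identify $\FF(D)$ with $\LL(D)$ when the index language is $\II_\Sigma$.

\begin{lemma}[Variables and Spines]\label{lem:spine}
Let $M$ be an object of $\LL(D)$ of atomic type over $\Psi$. Then $M$ is the coercion of at most one spine and of at most one variable. Whether it is such a coercion is decidable and invariant under embeddings. If $D$ is empty, then $M$ is the coercion of a spine.
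\end{lemma}

\begin{proof}
A variable tree is $\kw{pop}^k\,\kw{top}$, or $\kw{pop}^k\,x$ with $x:\cb{\Phi\vdash_\# B}$ in $D$. A spine applies $\kw{var}\ p$, $\kw{con}_{\kw c}$ or a leaf to a list of arguments. So $M$ is the coercion of a spine exactly when its canonical form has one of the following shapes:
\begin{enumerate}
\item $h\,\vec N$, where $h$ is a variable of $\Psi$ or a constant of $\Sigma$;
\item $\kw c_x\,\hat\Phi\,\vec N$, where $x:\cb{\Phi\vdash_\# B}$ and $\Psi$ extends $\Phi$ by proper declarations;
\item $\kw c_x\,\hat\Psi\,\vec N$, where $x:\cb{\Psi\vdash_@ B}$.
\end{enumerate}
Here $\hat\Phi$ and $\hat\Psi$ are $\eta$-expanded. It is the coercion of a variable exactly when $\vec N$ is empty and it has shape (2), or shape (1) with a variable head. The head symbol and $\Psi$ determine the head of the tree. The arguments are determined by the canonical form, and their type annotations by injectivity of $\Pi$. All tests involved are decidable and unaffected by an injective renaming of constants. If $D$ is empty, every canonical form of atomic type has shape (1).
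\end{proof}

\begin{theorem}[Recursors over LF]\label{thm:lfrec}
The three recursors of Fig.~\ref{fig:rec} are admissible and covering, and their matching is decidable.
\end{theorem}

\begin{proof}
Consider the structural recursor. Condition (R1) holds for contexts and trees by their definition. It holds for types and abstractions by (LF1), and for objects of atomic type by Lemma~\ref{lem:spine}. The stuck arguments are:
\begin{itemize}
\item the contexts $z{:}\kw o_x$;
\item the atomic types with a head $\kw a_x$, and the objects of these types;
\item the objects of the other atomic types that are not coercions of spines;
\item the trees that are variables of $D$.
\end{itemize}
By Lemma~\ref{lem:spine} this description is decidable and invariant under embeddings, and nothing satisfies it when $D$ is empty.

For (R3), no call leads from a type to a context, or from an object, spine or variable to a type or context. Variables call only variables. A call from a context to a context, a type to a type, a spine to a spine, or a variable to a variable shortens a finite tree. An infinite chain would therefore pass through infinitely many objects. But the canonical form of each is a proper subterm of that of the previous one.

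For the recursor over terms, the three patterns have distinct head symbols. So (R1), (R2) and decidability follow from (LF1) and Lemma~\ref{lem:spine}. Calls shrink the canonical form. If $D$ is empty, then $\psi^\circ$ declares only variables of type $\tm$, so each canonical form matches a pattern.

For the recursor over variables, (R1) and (R3) hold because trees are freely generated. Suppose that the second argument is not a variable of $D$. Then $\psi^\circ$ ends in a proper declaration, so $\psi$ is formed by $\kw{ext}$. Since $A[\wk]=\tm$ implies $A=\tm$, a pattern matches. Thus an argument is stuck exactly when its second component is a variable of $D$, which gives the remaining properties.
\end{proof}

\subsection{Infinitely Many Generators}

For the rest of the paper, $\II$ is any index language that satisfies strengthening, and $\RR$ is a finite set of admissible recursors.

A \emph{basis} is a union $G$ of sets of generators $\emptyset=G^0\subseteq G^1\subseteq\cdots$, where each generator in $G^{k+1}\setminus G^k$ has a sort $S(\vec a)$ with $\vec a$ in $\FF(G^k)$. The model $\FF(G^{k+1})$ arises from $\FF(G^k)$ by freely adjoining these generators, and $\FF(G)$ is the colimit. Telescopes are finite bases. An \emph{embedding} of bases is an injection on generators that extends to a homomorphism.

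\begin{lemma}[Bases]\label{lem:bases}\quad
\begin{enumerate}
\item Any finitely many elements of $\FF(G)$ lie in the image of an embedding from a telescope.
\item Embeddings of bases induce injective homomorphisms.
\item Conditions (R1) and (R2) hold for bases. The tree of calls below any $\xi\in\FF(G)^\Xi$ has a finite height, which embeddings preserve.
\end{enumerate}
\end{lemma}

\begin{proof}
For each generator, choose terms that represent its sort and a derivation of their well-formedness from earlier generators. Then $\FF(G)$ is the initial model of $\II$ extended by one constant per generator. A derivation mentions finitely many of these constants. Closing this set under the chosen derivations keeps it finite, because the layers decrease. A finite closed set, listed by layers, is a telescope. So $\FF(G)$ is the directed colimit of the models $\FF(D)$ for the finite closed sets $D\subseteq G$. By strengthening, it is their directed union. This gives (1).

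An embedding $G\to G'$ restricts, on each such $D$, to an embedding into a large enough finite closed $D'\subseteq G'$. This gives (2). It also gives (R1) and (R2), since a counterexample involves finitely many elements. By these two conditions, an embedding maps the tree of calls below $\xi$ isomorphically onto the tree below its image. By (1) and (R3) this tree has no infinite branch. It is finitely branching, hence finite.
\end{proof}

\section{Normal Forms}\label{sec:nf}

Let $\TT$ be the initial model of $\Coc(\II,\RR)$. From here on, contexts, types and terms are elements of $\TT$, so $=$ between them means definitional equality. Each context comes from exactly one list of types. Indeed, such lists form a model over $\TT$, and the section given by initiality is inverse to the projection. The terms of data type in a context $\Gamma$ form a model $\TT_\Gamma$ of $\II$.

Fig.~\ref{fig:nf} describes four kinds of \emph{normal objects} over each context $\Gamma$. Each has a denotation $|{-}|$ in $\TT$. We write $n:\tau$ when $|n|$ has type $\tau$, and likewise for $v$. The letters $a$, $\vec a$ and $\xi$ range over elements and tuples of the free model on the generators.

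\begin{figure}[htb]
\[
\begin{array}{l@{\quad}l@{\qquad}l@{\qquad}l}
 & \text{Form} & \text{Conditions} & \text{Denotation}\\\hline
\text{Normal types }V,W & \Un_i & & \Un_i\\
 & \Pi(V,W) & W\text{ over }\Gamma,y{:}|V| & (y:|V|)\Rightarrow|W|\\
 & \El_i(n) & n:\Un_i & \El_i\,|n|\\
 & S(\vec a) & & S(|\vec a|)\\[0.4em]
\text{Normal terms }v & \kw{fn}(V,v) & v\text{ over }\Gamma,y{:}|V| & \kw{fn}\ y\Rightarrow|v|\\
 & \code_i(V) & \lev\,V\le i & \code_i\,|V|\\
 & \kw{up}(n',n) & n':\Un_i,\ \ n:\El_i\,|n'| & |n|\\
 & \kw{data}(a) & & |a|\\[0.4em]
\text{Neutral terms }n & y & \text{a position in }\Gamma & y\\
 & \kw{apply}(V,W,n,v) & n:|\Pi(V,W)|,\ \ v:|V| & |n|\ |v|\\
 & \rec(\vec V,\vec v,\xi) & V_\mu\text{ presents }\tau_\mu,\ \ v_j:\BB_j,\ \ \xi\text{ stuck} & \rec^\tau\,|\vec v|\ |\xi|\\[0.4em]
\text{Generators} & \langle S(\vec a),n\rangle & n:S(|\vec a|) & |n|
\end{array}
\]
\caption{Normal Objects over $\Gamma$}\label{fig:nf}
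\end{figure}

A normal type \emph{presents} the motive $\tau_\mu$ if it has the form $\Pi(V_1,\dots\Pi(V_m,W)\dots)$, where $|V_1|,\dots,|V_m|$ is the telescope $\Xi_\mu$ and $|W|=\tau_\mu$. The \emph{level} of a normal type is given by
\[
\lev\,\Un_i=i+1,\qquad \lev\,\El_i(n)=i,\qquad\lev\,S(\vec a)=0,\qquad
\lev\,\Pi(V,W)=\begin{cases}0&\text{if }\lev\,W=0,\\ \max(\lev\,V,\lev\,W)&\text{otherwise.}\end{cases}
\]
By induction on $V$, if $\lev\,V\le i$ then $|V|$ is $\kw{small}_i$.

The figure is to be read in stages, for all contexts at once. There are no objects of stage $0$. The objects of stage $k+1$ arise by applying one line of the figure to objects of stage $k$ and to elements of $\FF(G^k_\Gamma)$, where $G^k_\Gamma$ is the set of generators of stage $k$ over $\Gamma$. The generator $\langle S(\vec a),n\rangle$ has sort $S(\vec a)$. By induction each stage contains the previous one. Here Lemma~\ref{lem:bases} lets us regard $\FF(G^k_\Gamma)$ as a submodel of $\FF(G^{k+1}_\Gamma)$, and shows that being stuck does not depend on the stage. The denotations of generators are well sorted, so they extend to a homomorphism at each stage. Taking unions, we obtain a countable basis $G_\Gamma$, a model $F_\Gamma=\FF(G_\Gamma)$, and a homomorphism
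\[
|{-}|:F_\Gamma\to\TT_\Gamma .
\]

Two normal objects are the same if they have the same form and the same components. For contextual LF, Lemmas~\ref{lem:free} and~\ref{lem:bases} say that the elements of the main sorts of $F_\Gamma$ are canonical forms of pure LF, over a signature with new constants for the neutral computations.

A \emph{weakening} $w:\Gamma'\to\Gamma$ is a strictly increasing map from the positions of $\Gamma$ to those of $\Gamma'$ whose induced substitution is well typed. Contexts and weakenings form a countable category $\WW$. Each $w$ lifts to a weakening $w^+:(\Gamma',y{:}\tau w)\to(\Gamma,y{:}\tau)$.

\begin{lemma}[Weakening]\label{lem:weak}
Weakenings act functorially and injectively on normal objects, and by embeddings on the bases $G_\Gamma$. The action commutes with denotation and preserves levels.
\end{lemma}

\begin{proof}
By induction on the stage. We apply $w$ to the components of each form, and $w^+$ to those under a binder. The typing conditions are preserved because the action commutes with denotation at the previous stage. Stuck arguments remain stuck by Lemma~\ref{lem:bases}(3). The action is injective on positions and on the components of the previous stage, hence on the new objects. The map $\langle S(\vec a),n\rangle\mapsto\langle S(\vec aw),nw\rangle$ is thus injective, and it respects sorts, so it is an embedding. By Lemma~\ref{lem:bases}(2) it acts injectively on the free model. Functoriality and compatibility with denotation are equations between homomorphisms, and they hold on generators.
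\end{proof}

We therefore have presheaves of countable sets on $\WW$: the types $\kw{Ty}$, the terms $\kw{Tm}(\tau)$, and the model $F$. We also have the presheaves $\kw{NTy}(\tau)$ of normal types denoting $\tau$, and $\kw{Nf}(\tau,t)$ and $\kw{Ne}(\tau,t)$ of normal and neutral terms denoting $t:\tau$. For each recursor, Lemma~\ref{lem:bases}(3) gives a natural isomorphism and a natural height function that decreases along calls:
\begin{equation}\label{eq:split}
F^\Xi\;\cong\;\kw{Stuck}+\textstyle\sum_j F^{\Delta_j},\qquad\qquad \kw{ht}:F^\Xi\to\mathbb N .
\end{equation}

\section{Kripke-style Logical Relation}\label{sec:logrel}

The evidence that a term $t$ of data type is computable will be an element $a$ of $F$ with $|a|=t$. We do not yet know that $a$ is unique, so the logical relation has to be proof-relevant. To interpret $\Un_0$ we then need an impredicative universe that contains $F$. We find one in a realizability model.

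\subsection{The Ambient Model}

\begin{lemma}\label{lem:ambient}
There is a model $\EE$ of extensional type theory with products, sums, finite coproducts and natural numbers, consisting of presheaves on $\WW$ with realizers, that has the following properties.
\begin{enumerate}
\item It has universes $\VV_0\subseteq\VV_1\subseteq\dots\subseteq\VV_\omega$ closed under the type formers, with $\VV_i:\VV_{i+1}$ for finite $i$. The inclusions are injective and commute with the type formers. The universe $\VV_0$ is closed under products over arbitrary types.
\item Presheaves and dependent presheaves of countable sets are types in $\VV_0$. All natural maps between them are terms, and all equations between such maps hold in $\EE$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use assemblies over Scott's graph model $\mathcal P(\mathbb N)$, in which every continuous function is represented by an element \cite{Scott}. An assembly is a set with a nonempty set of realizers for each element. It is \emph{modest} if distinct elements have no common realizer. Assemblies model extensional type theory, with set-indexed families as types and realized sections as terms. Identity types and the natural numbers are modest. Modest assemblies are closed under sums and finite coproducts, and under products over arbitrary assemblies \cite{Luo,vanOosten}.

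A modest assembly is isomorphic to the one whose elements are its sets of realizers, and both directions are realized by the identity. Call an assembly of the latter kind a \emph{per}. Whenever a type former yields a modest fibre, we replace that fibre by its per. This is done fibrewise, so it commutes with substitution. Let $\UU_0$ be the set of pers. For $1\le i\le\omega$, let $\UU_i$ be the set of assemblies in the $i$-th Grothendieck universe. We make each $\UU_i$ an assembly in which everything realizes everything. These universes are cumulative and closed under the type formers on the nose, and $\UU_0$ is closed under all products.

Let $\EE$ be the presheaf model on $\WW$ built inside this model, and let $\VV_i$ be the Hofmann--Streicher lifting of $\UU_i$; see \cite[Sec.~4]{Uemura}. At $\Gamma$, it consists of the $\UU_i$-valued presheaves on $\WW/\Gamma$. A type of $\EE$ has a code in $\VV_i$ exactly when its fibres lie in $\UU_i$, and this code is unique. A fibre of a presheaf product is cut out by equations from a product of fibres of the codomain. This gives (1).

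It remains to see that $\WW$ and the countable presheaves live in assemblies. Realize the elements of a countable set by distinct singletons $\{k\}$. The resulting assembly is modest. Every section of every family over it is realized: choose a realizer $r_k$ for the value at the $k$-th element, and use the continuous function $u\mapsto\bigcup_{k\in u}r_k$. Iterating this remark realizes dependent functions of several such arguments. For the set $\mathbb N$ it shows that we obtain the type of natural numbers, up to isomorphism. Finally, realized functions are equal when their underlying functions are. This gives (2).
\end{proof}

We need one operation to pass under a binder. Let $\tau_2$ be a type in a further variable $y:\tau_1$, and let
\[
e:\textstyle\prod_{s:\kw{Tm}(\tau_1)}\kw{Ne}(\tau_1,s)\to\kw{NTy}(\tau_2[s]).
\]
At $\Gamma$, define $\nu e$ as the value of $e$ at the weakening $(\Gamma,y{:}\tau_1)\to\Gamma$, the term $y$ and the neutral term $y$. This is a normal type over $\Gamma,y{:}\tau_1$ that denotes $\tau_2$. Naturality of $e$ gives $(\nu e)w^+=\nu(ew)$. The operation is realized, because it applies $e$ to arguments that depend only on countable data. So $\nu$ is a term of $\EE$. The same holds with normal terms in place of normal types. We write $\nu s\,n.\,e\,s\,n$ for $\nu e$.

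\subsection{Semantic Types}

We now work in $\EE$. For $\tau:\kw{Ty}$ and $i\le\omega$, a \emph{semantic type} $X:\Sem_i(\tau)$ consists of
\[
X(-):\kw{Tm}(\tau)\to\VV_i,\qquad
\nf X:\kw{NTy}(\tau)\text{ of level at most }i,
\]
and, for all $t:\kw{Tm}(\tau)$, maps of reflection and reification
\[
\refl_X:\kw{Ne}(\tau,t)\to X(t),\qquad \reif_X:X(t)\to\kw{Nf}(\tau,t).
\]
The inclusions of $\Sem_i(\tau)$ into $\Sem(\tau)=\Sem_\omega(\tau)$ are injective, and $\Sem_i(\tau):\VV_{i+1}$ for finite $i$. The clauses for functions and universes follow Coquand \cite{Coquand}.

\paragraph{Functions}
Let $X:\Sem(\tau_1)$, and let $Y\,s\,d:\Sem(\tau_2[s])$ for all $s$ and $d:X(s)$. Put $V=\nf X$ and $W=\nu s\,n.\,\nf(Y\,s\,(\refl_Xn))$. The semantic product $Z$ is
\[
\begin{array}{l@{\qquad}l}
Z(t)=\prod_s\prod_{d:X(s)}(Y\,s\,d)(t\ s), &
\refl_Z\,n=\lambda s\,d.\ \refl_{Y s d}\,\kw{apply}(V,W,n,\reif_Xd),\\[0.4em]
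\nf Z=\Pi(V,W), &
\reif_Z\,\varphi=\kw{fn}\bigl(V,\ \nu s\,n.\ \reif_{Y s(\refl_Xn)}(\varphi\ s\ (\refl_Xn))\bigr).
\end{array}
\]
For $\varphi:Z(t)$, the normal term $\reif_Z\varphi$ denotes $t$ by the $\eta$-law. If $X$ and $Y$ take values in $\Sem_i$, so does $Z$. If $Y$ takes values in $\Sem_0$, so does $Z$, whatever $X$ is. Both facts follow from Lemma~\ref{lem:ambient}(1) and the definition of levels.

\paragraph{Universes}
The semantic type $Z:\Sem_{i+1}(\Un_i)$ has
\[
Z(t)=\Sem_i(\El_i\,t),\qquad\nf Z=\Un_i,\qquad\reif_ZX=\code_i(\nf X).
\]
For $n':\kw{Ne}(\Un_i,t)$, we let $\refl_Zn'$ be the semantic type $X$ with
\[
X(s)=\kw{Ne}(\El_i\,t,s),\qquad\nf X=\El_i(n'),\qquad\refl_Xn=n,\qquad\reif_Xn=\kw{up}(n',n).
\]

\paragraph{Data}
For a sort $S(\vec a)$ of $F$, the semantic type $Z:\Sem_0(S(|\vec a|))$ has
\[
Z(t)=\{\,a\text{ in }F\text{ of sort }S(\vec a)\ \mid\ |a|=t\,\},\qquad
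\nf Z=S(\vec a),\qquad
\refl_Zn=\langle S(\vec a),n\rangle,\qquad
\reif_Za=\kw{data}(a).
\]
Reflection is the step that turns a neutral computation into a constant.

\paragraph{Recursion}
Fix motives $\tau_\mu$ and branches $b_j$. Let $X_\xi:\Sem(\tau[|\xi|])$ be given for all $\xi:F^\Xi$. Taking semantic products over semantic data types, we obtain semantic types for $(\xi:\Xi_\mu)\Rightarrow\tau_\mu$ and for $\BB_j$. Let $V_\mu$ be the normal type of the former. By the clause for functions, $V_\mu$ presents $\tau_\mu$. Let $\varphi_j$ be an element of the latter at $b_j$, and let $v_j$ be its reification. We define $R\,\xi:X_\xi(\rec^\tau\,\vec b\ |\xi|)$ by
\begin{equation}\label{eq:rec}
R(\pi_j\delta)=\varphi_j\ \delta\ (R(\rho_{j,1}\delta))\cdots(R(\rho_{j,l_j}\delta)),\qquad\quad
R\,\xi=\refl_{X_\xi}\,\rec(\vec V,\vec v,\xi)\quad\text{for stuck }\xi .
\end{equation}
The syntactic arguments of $\varphi_j$ are omitted. The first equation is well typed by the computation rule in $\TT$, because $|{-}|$ commutes with patterns and calls.

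By Lemma~\ref{lem:ambient}(2), the case distinction and the height function of \eqref{eq:split} are available in $\EE$. So induction on $k$ defines a unique solution of \eqref{eq:rec} on the arguments of height less than $k$. By uniqueness these solutions agree, and together they give $R$.

\section{Validity in the Model}\label{sec:validity}

For a context $\Gamma$, let $\kw{Sub}(\Gamma)$ be the presheaf of substitutions for the variables of $\Gamma$.

\begin{theorem}[Fundamental Theorem]\label{thm:fund}
One can assign to all contexts $\Gamma$, types $\Gamma\vdash\tau$, terms $\Gamma\vdash t:\tau$ and substitutions $\Gamma\vdash\vartheta:\Gamma'$ of $\TT$ terms of $\EE$
\[
\Gamma^*\theta:\VV_\omega,\qquad
\tau^*\theta\,\gamma:\Sem(\tau\theta),\qquad
t^*\theta\,\gamma:(\tau^*\theta\,\gamma)(t\theta),\qquad
\vartheta^*\theta\,\gamma:\Gamma'^*(\vartheta\theta)
\]
in the variables $\theta:\kw{Sub}(\Gamma)$ and $\gamma:\Gamma^*\theta$. The assignment commutes with substitution and interprets each construct by the clauses of Sec.~\ref{sec:logrel}. If $\tau$ is $\kw{small}_i$, then $\tau^*$ takes values in $\Sem_i$.
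\end{theorem}

\begin{proof}
We build a model whose elements are pairs of an element of $\TT$ and a term of $\EE$ of the displayed type. A pair $(\tau,\tau^*)$ is $\kw{small}_i$ if $\tau$ is and $\tau^*$ factors through $\Sem_i$. On first components all operations are those of $\TT$. We describe the second components.

\emph{Case: contexts and substitutions.} The empty context gets the unit type, and
\[
(\Gamma,y{:}\tau)^*(\theta,s)=\textstyle\sum_{\gamma:\Gamma^*\theta}(\tau^*\theta\,\gamma)(s).
\]
Substitution is composition, extension is pairing, and weakening and the last variable are the projections. The cwf laws are the laws of functions and pairs in $\EE$. All remaining operations are defined pointwise in $(\theta,\gamma)$, so they commute with substitution.

\emph{Case: functions.} We use the semantic product, with abstraction and application of $\EE$. The laws $\beta$ and $\eta$ hold in $\EE$. Both smallness rules were checked in Sec.~\ref{sec:logrel}.

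\emph{Case: universes.} We interpret $\El_i$ by the inclusion of $\Sem_i$ into $\Sem$, and $\code_i$ by the unique factorization through it. These are mutually inverse. Cumulativity and the smallness of $\Un_i$ and $\El_i\,t$ hold by construction.

\emph{Case: data.} We go through the declarations of $\II$ in order and maintain the following invariant. For each telescope $\Delta$, a tuple of terms $\vec t:\Delta$ with semantic values is the same as a tuple $\vec a:F^\Delta$, with $\vec t=|\vec a|$, and pure terms act on such tuples as they do in $F$. A sort symbol is interpreted by the semantic data type. An operation $f$ is interpreted by $\vec a\mapsto f(\vec a)$ in $F$. This lies over $f(|\vec a|)$ because $|{-}|$ is a homomorphism. The invariant extends to the new telescopes and terms by induction on their derivations. An axiom holds because $F$ is a model of $\II$.

\emph{Case: recursion.} By the invariant, the semantic motives and branches are data $X_\xi$ and $\varphi_j$ as in Sec.~\ref{sec:logrel}, and the semantic argument is an element $\xi$ of $F^\Xi$. We return $R\,\xi$. The value of an instance of the pattern $\pi_j$ is $\pi_j\delta$, where $\delta$ is the value of the pattern variables, and similarly for the calls. So the computation rule is the first equation of \eqref{eq:rec}.

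The first projection is a homomorphism from this model to $\TT$. Since $\TT$ is initial, the projection has a homomorphic section, which is the required assignment.
\end{proof}

To extract normal forms, we evaluate at the identity substitution. By recursion on $\Gamma$ we define an element $\gamma_\Gamma$ of $\Gamma^*\,\kw{id}$ at the object $\Gamma$ of $\WW$. We abbreviate $\ev\tau=\tau^*\,\kw{id}\,\gamma_\Gamma$ and $\ev t=t^*\,\kw{id}\,\gamma_\Gamma$. The empty context has only one element, and
\[
\gamma_{\Gamma,y:\tau}=(\gamma_\Gamma\,w,\ \refl_{\ev\tau w}\,y),\qquad\text{where }w:(\Gamma,y{:}\tau)\to\Gamma\text{ drops }y.
\]
Three consequences will be used.
\begin{enumerate}
\item[(a)] For this $w$, naturality gives $\ev{\tau'w}=\ev{\tau'}w$ and $\ev{tw}=\ev tw$.
\item[(b)] In the clause for functions, $\nu$ evaluates the body at exactly $\gamma_{\Gamma,y:\tau_1}$. Hence
\[
\nf\ev{(y:\tau_1)\Rightarrow\tau_2}=\Pi(\nf\ev{\tau_1},\nf\ev{\tau_2}),\qquad
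\reif\ev{\kw{fn}\ y\Rightarrow t}=\kw{fn}(\nf\ev{\tau_1},\reif\ev t).
\]
\item[(c)] On terms of data type, $\ev{-}$ is a homomorphism $\TT_\Gamma\to F_\Gamma$.
\end{enumerate}

\begin{lemma}[Stability]\label{lem:stab}
For all normal objects over $\Gamma$, with $v:\tau$ and $n:\tau$, and for all $a$ in $F_\Gamma$,
\[
\nf\ev{\,|V|\,}=V,\qquad \reif_{\ev\tau}\ev{\,|v|\,}=v,\qquad \ev{\,|n|\,}=\refl_{\ev\tau}\,n,\qquad \ev{\,|a|\,}=a .
\]
\end{lemma}

\begin{proof}
By induction on the stage $k$, for all $\Gamma$ at once, with $a$ ranging over $\FF(G^k_\Gamma)$.

\emph{Case: elements.} By (c), the map $a\mapsto\ev{|a|}$ is a homomorphism, so it suffices to consider a generator $g=\langle S(\vec a),n\rangle$. The induction hypothesis for $\vec a$ shows that $\ev{S(|\vec a|)}$ is the semantic data type of $S(\vec a)$. The one for $n$ then gives $\ev{|g|}=\refl n=g$.

\emph{Case: normal types.} The form $\Un_i$ is immediate, $\Pi(V,W)$ follows from (b), and $S(\vec a)$ follows from the hypothesis for $\vec a$. For $\El_i(n)$, the hypothesis for $n$ shows that $\ev{\El_i\,|n|}$ is the reflection of $n$ in the universe. Its normal type is $\El_i(n)$.

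\emph{Case: normal terms.} The form $\kw{fn}(V,v)$ follows from (b). The forms $\code_i(V)$ and $\kw{data}(a)$ follow from the hypotheses for $V$ and $a$. For $\kw{up}(n',n)$, the semantic type is the reflection of $n'$. In it, $\ev{|n|}=\refl n=n$ and $\reif n=\kw{up}(n',n)$.

\emph{Case: neutral terms.} For the last variable the claim is the definition of $\gamma_\Gamma$. For earlier variables it follows from (a) and naturality of reflection.

For $\kw{apply}(V,W,n,v)$, the hypothesis for $n$, the clause for functions and (b) give
\[
\ev{\,|n|\ |v|\,}=\refl\,\kw{apply}\bigl(\nf\ev{|V|},\ \nf\ev{|W|},\ n,\ \reif\ev{|v|}\bigr).
\]
The reflection is at the semantic type of the application, since the interpretation commutes with substitution. The hypotheses for $V$, $W$ and $v$ finish this case.

For $\rec(\vec V,\vec v,\xi)$, the semantic argument is $\ev{|\xi|}=\xi$, which is stuck. So the second equation of \eqref{eq:rec} applies. The normal types and terms it uses are $\nf\ev{|V_\mu|}$ and $\reif\ev{|v_j|}$, which are $V_\mu$ and $v_j$ by induction.
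\end{proof}

\begin{theorem}[Normalization]\label{thm:norm}
Every type $\Gamma\vdash\tau$ is denoted by exactly one normal type, and every term $\Gamma\vdash t:\tau$ by exactly one normal term. A type is $\kw{small}_i$ exactly when its normal type has level at most $i$. Moreover, $|{-}|:F_\Gamma\to\TT_\Gamma$ is an isomorphism.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fund}, $\nf\ev\tau$ denotes $\tau$ and $\reif\ev t$ denotes $t$. By Lemma~\ref{lem:stab}, no other normal type or normal term does. If $\tau$ is $\kw{small}_i$, then $\ev\tau$ lies in $\Sem_i$, which bounds the level. The converse was noted in Sec.~\ref{sec:nf}. For $t$ of data type we have $|\ev t|=t$ by the definition of semantic data types, and $\ev{|a|}=a$ by Lemma~\ref{lem:stab}.
\end{proof}

\begin{corollary}[Injectivity, Discrimination and Subject Reduction]\label{cor:inj}
Equal function types have equal domains and codomains. No two of the following are equal: a function type, a universe, a data type, and a type $\El_i\,|n|$ with $n$ neutral. A well-typed $\beta$-redex is equal to its contractum, whatever its annotations are.
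\end{corollary}

\begin{proof}
Injectivity follows from (b) by taking denotations of the components. The four kinds of types have normal types of four different forms. In a well-typed redex, the abstraction and the application are annotated with equal function types. By injectivity the annotations agree, so the $\beta$-law applies.
\end{proof}

\begin{corollary}[Conservativity]\label{cor:cons}
Two pure terms over a telescope $D$ are equal in $\Coc(\II,\RR)$ if and only if they are equal in $\II$.
\end{corollary}

\begin{proof}
Read $D$ as a context $\Gamma$. By Lemma~\ref{lem:stab}, the composite $\FF(D)\to\TT_\Gamma\to F_\Gamma$ sends each variable $y$ to a generator $\langle S(\vec a),y\rangle$. These generators are pairwise distinct. The composite is thus induced by an embedding, and it is injective by Lemma~\ref{lem:bases}(2).
\end{proof}

The model is not effective. Decidability nevertheless follows from uniqueness of normal forms, once we can compare them.

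\begin{theorem}[Decidability]\label{thm:dec}
Suppose that matching is decidable. Then definitional equality of well-formed types and terms is decidable if and only if equality in $\II$ is. In that case normal forms are computable, and derivability of annotated judgments is decidable.
\end{theorem}

\begin{proof}
Necessity is Corollary~\ref{cor:cons}. Assume that equality in $\II$ is decidable.

A \emph{description} of a normal object of stage $k+1$ gives its form and descriptions of its components. A tuple in $\FF(G^k_\Gamma)$, together with its sorts, is described by a telescope $D$, a tuple of pure terms over $D$, and an embedding $D\to G^k_\Gamma$. The embedding is given as a list of descriptions of generators. By Lemma~\ref{lem:bases}(1), every normal object has a description. Descriptions are finite, and an expression for the denotation can be computed from one by recursion.

\emph{Comparing descriptions.} We decide by recursion on the stage whether two descriptions over $\Gamma$ give the same object. We compare the forms, and then the components from left to right. The only case that needs an argument is that of two tuples, described by embeddings $e:D\to G^k_\Gamma$ and $e':D'\to G^k_\Gamma$.

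We enlarge $D$ and $e$, and build an embedding $m:D'\to D$ with $em=e'$, by going through $D'$. Let $x:S(\vec c)$ be the next declaration. A recursive call decides whether $e'x=ey$ for some $y$ in $D$. If so, put $mx=y$. This is well sorted: $e$ sends both $S(m\vec c)$ and the sort of $y$ to the sort of that generator, and $e$ is injective. If not, append a fresh $y:S(m\vec c)$ to $D$, and put $ey=e'x$ and $mx=y$. In both cases $e$ remains an embedding. At the end both tuples are images of pure tuples over $D$. Since $e$ is injective, it suffices to compare these in $\II$, component by component.

\emph{Enumerating descriptions.} Correctness of a candidate description is semidecidable, by recursion on the stage. The typing conditions ask for derivations in $\II$ or in $\Coc(\II,\RR)$, which can be enumerated. Levels are computable. By Lemma~\ref{lem:bases}(3), whether a tuple is stuck can be decided over its telescope. A list of generators is an embedding if its entries are distinct and each has the sort prescribed by the earlier ones. These are comparisons of the kind just treated.

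\emph{The algorithm.} Given a well-typed $t$, search for a description of some $v$ together with a derivation of $t\equiv|v|$. By Theorem~\ref{thm:norm} the search ends and $v$ is unique. Two terms are equal exactly when the descriptions found give the same object. Types are treated alike, and their levels decide smallness. Contexts and substitutions are compared entry by entry. Finally, the theory has no sort equations. An annotated expression is therefore checked by checking its arguments in order and comparing their sorts with the declared ones.
\end{proof}

\begin{theorem}[Canonicity and Consistency]\label{thm:canon}
Suppose that all recursors in $\RR$ are covering.
\begin{enumerate}
\item The closed terms of data type are, up to equality, exactly the closed pure terms: $\TT_{(\cdot)}\cong\FF(\cdot)$.
\item There is no term $t$ with $x{:}\Un_0\vdash t:\El_0\,x$.
\end{enumerate}
\end{theorem}

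\begin{proof}
Let $\Gamma$ be empty or $x{:}\Un_0$. We show by induction on the stage that there are no generators over $\Gamma$, and no neutral terms other than variables. A new generator needs a neutral term of data type, and a new application needs one of function type. By Corollary~\ref{cor:inj}, $x$ is neither. A new neutral recursion needs a stuck argument in $\FF(\cdot)^\Xi$, and there is none.

So $F_\Gamma=\FF(\cdot)$, and (1) follows from Theorem~\ref{thm:norm}. For (2), Corollary~\ref{cor:inj} shows that the normal form of $t$ would be $\kw{up}(n',n)$ with $n:\El_0\,x$. Then $n=x$, so $\Un_0=\El_0\,x$, which contradicts the same corollary.
\end{proof}

Theorem~\ref{thm:main} is now proved. Part (1) is Theorem~\ref{thm:norm} with Corollaries~\ref{cor:inj} and~\ref{cor:cons}. Parts (2) and (3) are Theorems~\ref{thm:dec} and~\ref{thm:canon}. The statement about contextual LF is Corollary~\ref{cor:lf} with Theorem~\ref{thm:lfrec}.

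For contextual LF with covering recursors, Theorem~\ref{thm:canon} and Lemma~\ref{lem:free} identify the closed computed contexts, types, substitutions and objects with those of pure LF over $\Sigma$. An adequacy theorem for an LF encoding therefore remains true for closed computations. Impredicativity and computed types introduce no exotic terms.

\section{Related Work}

\paragraph{Contextual type theories}
The closest work is \cocon itself \cite{Cocon,CoconLICS}. Its authors prove weak head normalization for $\Sigma_\lambda$, illustrate recursors for a dependently typed signature, and leave an equality algorithm to future work. They exclude computation on contexts by design. Their theorem concerns a specific reduction relation on unannotated terms, which we do not consider. Hu, Pientka and Sch\"opp \cite{HPS} give presheaf semantics for variants of \cocon, building on Hofmann \cite{Hofmann99}. Our view of the LF layer as a cwf, and the use of the Yoneda embedding in Lemma~\ref{lem:free}, come from that line of work. DeLaM \cite{DeLaM} has recursion on code and decidable conversion. It is predicative and keeps code in a separate, static layer. We know of no published normalization theorem for a dependent contextual type theory that computes LF contexts and LF types.

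\paragraph{Indexed type theories}
Indexed systems obtain a modular metatheory by keeping computations out of the index language \cite{PA,JPT}. First-class substitutions were studied in that setting by Cave and Pientka \cite{CP}. We borrow the idea of a parametric index language from this tradition. Theorem~\ref{thm:main} shows that modularity survives when the separation is dropped.

\paragraph{Equational theories in conversion}
CoqMTU \cite{CoqMTU} adds a decidable first-order theory to the conversion of an impredicative type theory, and Wang and Barras \cite{WB} extend it with strong elimination. Our index languages have dependent sorts, which LF requires. Corbyn et al.\ \cite{Frex} normalize a higher-order language with an algebraic base type by interpreting that type as a free extension, and they propose a generalization through generalized algebraic theories. Our data clause is a form of their idea. Dependent sorts and recursors make the generators depend on the free model itself, which is why we need the staged construction and strengthening.

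\paragraph{Reduction-free normalization}
The proof-relevant logical relation, including its treatment of functions, universes and stuck eliminations, is due to Coquand \cite{Coquand}. Proving uniqueness through stability follows Altenkirch and Kaposi \cite{AK}. Reduction-free normalization for polymorphism goes back to Altenkirch, Hofmann and Streicher \cite{AHS}. Presheaves in assemblies with an impredicative universe are used by Uemura \cite{Uemura}. We take the graph model as realizers so that the countable syntactic constructions need no computability argument.

\section{Conclusion}

We have extended \cocon with arbitrary finite LF signatures, with computed LF contexts, types and substitutions, and with an impredicative universe. In its annotated presentation the extension has unique normal forms, decidable equality and type checking, and canonicity, and it is consistent. A further recursor can be justified by checking its patterns and calls in pure LF, without revisiting the model.

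Two practical questions remain. Our decision procedure is a search, and an implementation would need a direct evaluator and the reconstruction of annotations. It would also be useful to orient the equations of contextual LF and to prove strong normalization of the resulting rewrite system for the full theory.

\end{document}
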